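# Local Graph Clustering with Noisy Labels Has a Percolation Threshold on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label-based flow diffusion gives a small weight $\epsilon$ to every edge whose endpoints carry different noisy labels, and then spreads mass from a seed node. Its existing analysis concerns random clusters of diameter two. We ask whether the labels can make the diffusion follow the shape of a cluster of large diameter $\ell$, such as a region in an image. We answer this question on $\mathbb Z^d$, for every $d\ge2$ and all non-critical label accuracies. The F1 score has a positive lower bound valid for all shapes if and only if label 1 percolates inside the target but not outside it, and $\epsilon=o(\ell^{-m})$. Here $m\in\{0,1,2\}$ counts the sides of the boundary on which label 0 percolates. The score tends to 1 for all shapes if and only if, in addition, $m\le1$. One consequence is that worse labels can give better clusters. In the plane, with the same small constant $\epsilon$, perfect labels produce a disc whatever the target, while suitably corrupted labels recover the target.

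## 1 Introduction

A local clustering algorithm starts from a seed node and looks for the cluster around it while reading only a small part of the graph. Most such algorithms spread mass from the seed and return the nodes that it reaches [2, 3]. Back de Luca, Fountoulakis and Yang [1] proposed a simple way to guide this process with noisy binary labels: lower the weight of every edge between different labels to $\epsilon$. They proved a recovery guarantee for flow diffusion with $\epsilon=0$, and observed gains on real networks with $\epsilon=0.05$.

Their guarantee concerns a random cluster in which any two nodes have many common neighbors. Such a cluster has no shape, and the only difficulty is the loss of mass during the first two steps. Clusters in images, meshes and spatial networks are different. They lose little mass per step, but the mass has a long way to travel. On a grid, flow diffusion without labels returns a ball [11], so everything that it learns about the target must come from the labels. This suggests the following question.

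***Shape recovery from noisy labels:*** *Suppose that the target is a large region of a lattice. For which label accuracies, and which values of $\epsilon$, does diffusion in the label-weighted graph take the shape of the target?*

Our contributions are:

1. We give a necessary and sufficient condition (Theorem 3.3). The threshold for the labels is the critical probability of site percolation. The threshold for $\epsilon$ is $1$, $1/\ell$ or $1/\ell^2$, depending on where label 0 percolates. When the label condition fails, no choice of seed, source mass or $\epsilon$ recovers a long thin target.
2. We show that perfect labels have asymptotically no effect when $\epsilon\gg1/\ell$ (Proposition 4.1). In contrast, any informative labels in the plane give an F1 score tending to 1, for every $\epsilon\to0$, once suitable noise is *added* to them. A one-sided version of the weights extends this to all dimensions (Corollary 4.2).
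3. We prove a recovery criterion for flow diffusion that holds on every weighted graph (Proposition A.4). It compares the time needed to mix in a set with the time needed to leave it. It loses no logarithmic factor, which is needed for the thresholds to be sharp.

### 1.1 Related work

The statistical analyses in [1, 4, 5] use random target clusters. The choice of $\epsilon$ in that model is discussed in [1], where it is left open. Recent work on side information [7] and on arbitrary surroundings [8] assumes that clusters induce expanders, so it does not cover lattice regions. Green, Balakrishnan and Tibshirani [9] study PageRank on geometric graphs without labels and show that it can fail on thin clusters. The comparison of mixing with leakage goes back to Zhu, Lattanzi and Mirrokni [6]. Our one-sided weights are the binary case of an edge score used with a different diffusion in [10].

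With unit weights and capacities, flow diffusion on $\mathbb Z^d$ is the divisible sandpile, whose limit shape is a ball [11]. The related internal aggregation model also gives a ball on a homogeneous percolation cluster [12]. In our setting the medium changes at the boundary of the target, and its contrast $1/\epsilon$ may grow at any rate. The idea of making labels supercritical on an object and subcritical around it comes from work on detection in noisy images [13, 14].

The scalings $1/\ell$ and $1/\ell^2$ have classical analogues for thin insulating layers [15] and double-porosity media [16]. Our proofs use the truncation method for elliptic equations with measure data [17]. They also extend functions from a percolation cluster to the lattice, in the manner of Armstrong and Dario [18].

## 2 Notations and background

We work on the nearest-neighbor lattice $\mathbb Z^d$ with $d\ge2$. Distances and diameters are in the maximum norm, and $B(v,r)$ is the ball of radius $r$ in that norm. The target is $K$, and $k=|K|$. Each node has a label $\tilde y_v\in\{0,1\}$. A *$c$-path* is a path whose nodes all have label $c$, and a *component* is a maximal connected set of nodes with equal labels.

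The edge weights of [1] are
$$w_{uv}=1\ \text{ if }\tilde y_u=\tilde y_v,\qquad w_{uv}=\epsilon\ \text{ otherwise}.\tag{1}$$
We take $0<\epsilon\le1$, since with $\epsilon=0$ the mass never leaves the component of the seed. Let $L$ be the weighted Laplacian. We write $\nabla_eg$ for the difference of a function $g$ along an edge $e$, and $\mathcal E(g)=\sum_ew_e(\nabla_eg)^2$ for its energy.

Flow diffusion [3] with seed $s$, source mass $\theta$ and unit sink capacities computes
$$x=\arg\min_{x\ge0}\ \tfrac12x^TLx+x^T(\mathbf 1-\theta\mathbf 1_s).$$
As in the analysis of [1], the output is $S=\operatorname{supp}(x)$. The optimality conditions say that the settled mass $\nu=\theta\mathbf 1_s-Lx$ satisfies
$$0\le\nu\le1,\qquad \nu=1\ \text{ on }S.\tag{2}$$
Hence a nonempty $S$ is connected, contains $s$, and satisfies $|S|\le\theta\le(2d+1)|S|$. In particular, every sufficiently large finite grid gives the same solution.

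We use the usual score $\mathrm{F1}(S)=2|S\cap K|/(|S|+|K|)$. The formula displayed in [1] differs when $K\not\subseteq S$, but the two scores tend to 1 together.

Let $p_c$ be the critical probability of site percolation on $\mathbb Z^d$. We use two standard results for sites that are open independently with probability $p$. In both, $C=C(d,p)$.

- **(P1)** [19] If $p<p_c$, an open path joins a given node to distance $r$ with probability at most $Ce^{-r/C}$.
- **(P2)** [20] If $p>p_c$, then with probability at least $1-Ce^{-r/C}$ the open sites of a cube of side $r$ form exactly one connected piece of diameter at least $r/10$, and this *crossing piece* meets every face of the cube.

## 3 Percolation decides whether label-based edge weights help

We fix a shape and let the resolution grow.

**Definition 3.1** (Lattice model). A *shape* is a finite nonempty connected set $\Lambda\subset\mathbb Z^d$. At scale $\ell$, the target is $K=\ell\Lambda+\{0,\dots,\ell-1\}^d$. Labels are independent. A node of $K$ has label 1 with probability $a_1$, and a node outside $K$ has label 0 with probability $a_0$.

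**Assumption 3.2.** The accuracies are fixed, $a_0+a_1\ge1$, and none of $a_0,a_1,1-a_0,1-a_1$ equals $p_c$.

A label *percolates* inside or outside $K$ if its probability there exceeds $p_c$. Let
$$m=\mathbf 1[a_0>p_c]+\mathbf 1[1-a_1>p_c]$$
be the number of sides on which label 0 percolates. If label 0 percolates inside, it also percolates outside.

We first explain informally why $m$ matters. Suppose that label 1 percolates inside $K$ only. Then there is a giant label-1 component with the shape of $K$, and its electrical conductance from end to end has order $\ell^{d-2}$. It loses mass in one of three ways.

- If $m=0$, the whole exterior is a poor conductor, and the leak has conductance of order $\epsilon\ell^{d-2}$.
- If $m=1$, mass escapes as soon as it crosses the boundary, which gives $\epsilon\ell^{d-1}$.
- If $m=2$, a giant label-0 component runs through $K$ and drains its whole volume, which gives $\epsilon\ell^d$.

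The shape should fill before much mass escapes exactly when $\epsilon\ell^{d-2+m}\ll\ell^{d-2}$.

### 3.1 A sharp criterion under the lattice model

Fix a sequence $\epsilon=\epsilon(\ell)\in(0,1]$. For random labels and a uniformly random seed in $K$, define
$$\Phi_\ell(\Lambda)=\mathbb E\max_\theta\mathrm{F1}(S),\qquad \Phi=\inf_\Lambda\ \liminf_{\ell\to\infty}\Phi_\ell(\Lambda).$$
Thus $\Phi$ is the score that the method guarantees for all shapes at high resolution.

**Theorem 3.3** (Simplified version). *Under Assumption 3.2, $\Phi>0$ if and only if*
$$1-a_0<p_c<a_1\qquad\text{and}\qquad\epsilon\,\ell^m\to0.\tag{3}$$
*Moreover, $\Phi=1$ if and only if (3) holds and $m\le1$.*

The formal version is Theorem A.1. It is known that $p_c>1/2$ for $d=2$ and $p_c<1/2$ for $d\ge3$ [21]. Numerically, $p_c\approx0.593$ for $d=2$ and $p_c\approx0.312$ for $d=3$. In the range $a_0,a_1\ge1/2$ considered in [1], the theorem therefore reads as follows.

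| Dimension | Accuracies | Weights giving $\Phi>0$ | Resulting $\Phi$ |
|---|---|---|---|
| $d=2$ | $a_1<p_c$ | none | $0$ |
| $d=2$ | $a_0<p_c<a_1$ | $\epsilon=o(1)$ | $1$ |
| $d=2$ | $a_0,a_1>p_c$ | $\epsilon=o(1/\ell)$ | $1$ |
| $d\ge3$ | $a_0<1-p_c$ | none | $0$ |
| $d\ge3$ | $a_1<1-p_c<a_0$ | $\epsilon=o(1/\ell^2)$ | in $(0,1)$ |
| $d\ge3$ | $a_0,a_1>1-p_c$ | $\epsilon=o(1/\ell)$ | $1$ |

We make three comments. First, lowering the conductance of the target is not enough. As observed in [1] for random clusters, any accuracies above $1/2$ lower it. Here, equal accuracies must exceed about $59\%$ in the plane and $69\%$ in three dimensions.

Second, with accurate but imperfect labels, the weight should be positive and small compared with the inverse diameter. Zero weight misses the mislabeled nodes, and a constant weight loses the shape.

Third, when $m=2$ two requirements conflict. Keeping the mass in $K$ needs $\epsilon\ll\ell^{-2}$. At such weights, a label-1 node surrounded by the giant label-0 component typically receives too little mass to enter the output.

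## 4 Adding label noise can improve clustering accuracy

Perfect labels have $m=1$. Above the threshold $1/\ell$, we can describe their output for every shape.

**Proposition 4.1.** *Let $a_0=a_1=1$ and $\epsilon\ell\to\infty$. Fix a shape and constants $\theta_0,\delta>0$. If $\theta=\theta_0\ell^d$ and the seed is at distance at least $\delta\ell$ from $K^{\mathsf c}$, then $S$ differs in $o(\ell^d)$ nodes from the Euclidean ball of volume $\theta$ centered at the seed.*

This is the output obtained without labels. Now take $d=2$ and turn each label 0 into a 1 with probability $1/2$. The new labels have $a_0=1/2$, $a_1=1$ and $m=0$, so $\Phi=1$ for every sequence $\epsilon\to0$. It follows that, for each shape and each $\eta>0$, every small enough *constant* $\epsilon$ gives $\Phi_\ell\ge1-\eta$ for all large $\ell$. The added errors turn the exterior into an insulator.

The same idea repairs labels that are too weak for (3). Define the *one-sided weights* by $w_{uv}=1$ if $\tilde y_u=\tilde y_v=1$, and $w_{uv}=\epsilon$ otherwise.

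**Corollary 4.2.** *Let $a_0+a_1>1$. There are $q,q'\in(0,1)$, depending only on $d,a_0,a_1$, with the following property. Replace each label independently, with probability $q$, by a fresh Bernoulli$(q')$ label. Then $\Phi=1$ for every positive sequence $\epsilon\to0$. This holds with the weights (1) when $d=2$, and with the one-sided weights for every $d\ge2$.*

Both statements are proved in Appendix B.

## 5 Conclusion

On a lattice, percolation of label 1 decides whether label-based flow diffusion can follow the target. Percolation of label 0 decides how small the cross-label weight must be. These are limits of the method, since local averaging of informative labels also identifies a large lattice region. Our results do not cover critical accuracies or rounding by sweep cuts. It would be interesting to treat both, and to extend the criterion to random geometric graphs.

## A Formal statement of Theorem 3.3 and proofs

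We write "whp" for "with probability tending to 1 as $\ell\to\infty$". The *rod* of length $N$ is the shape $\Lambda_N=\{0,\dots,N-1\}\times\{0\}^{d-1}$.

**Theorem A.1** (Formal version of Theorem 3.3). *Suppose that Assumption 3.2 holds.*

*(a) If (3) holds and $m\le1$, then for every shape and every fixed $\eta\in(0,1]$, the source mass $\theta=(1+\eta)k$ gives $\mathbb E|K\setminus S|=o(k)$.*

*(b) If (3) holds and $m=2$, there is $c_0>0$ such that $\liminf\Phi_\ell(\Lambda)\ge c_0$ for every shape, and $\limsup\Phi_\ell(\Lambda_1)\le1-c_0$.*

*(c) For all $\eta,\kappa\in(0,1)$ there is $N$ such that the following holds whp for the shape $\Lambda_N$. We have $\mathrm{F1}(S)<\eta$ simultaneously for all $s\in K$, all $\theta$, and all $\epsilon\in[\kappa\ell^{-m},1]$. If $1-a_0<p_c<a_1$ fails, the same holds for all $\epsilon\in(0,1]$.*

Since $|S|\le\theta$, part (a) gives $\Phi=1$. If (3) fails, part (c) applies along a subsequence and gives $\Phi=0$. Together with (b), this proves Theorem 3.3.

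**Outline.** We first state that giant components satisfy the same Sobolev inequality as the lattice. Section A.1 combines this with a Green's function bound to prove recovery. Section A.2 proves failure by bounding the total distance traveled by the mass. The percolation estimates are proved last, in Section A.3.

Constants $C$ never depend on $\ell$ or $\epsilon$, and $\ell$ is always large. Put
$$\lambda=\lceil\log^2\ell\rceil,\qquad\alpha=\frac{8d}{4d-1},\qquad\frac1\beta=\frac1\alpha+\frac1d.$$
Then $1<\beta<2<\alpha$ and $2d/\alpha=d-\frac14$. We write $\|g\|_{r,U}$ for the unweighted $r$-norm over $U$. The Sobolev inequality $\|g\|_\alpha\le C\|\nabla g\|_\beta$ holds for finitely supported $g$ on $\mathbb Z^d$, and for $g$ of mean zero on a cube, with $C=C(d)$.

We also need a truncation bound. Let $y\ge0$ have finite support and satisfy $Ly\le\theta\mathbf 1_s$ on that support. If $y_I$ denotes $y$ clipped to an interval $I$, then
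$$\mathcal E(y_I)\le\theta|I|.\tag{4}$$
Indeed, we may assume $\min I\ge0$. The function $g=y_I-\min I$ is a nondecreasing 1-Lipschitz function of $y$ and vanishes where $y$ does. Hence $\mathcal E(g)\le g^TLy\le\theta g(s)\le\theta|I|$.

A *block* is a cube $\ell z+\{0,\dots,\ell-1\}^d$ with $z\in\mathbb Z^d$. A *sheet* is a pair $P=(Q,c)$ of a block and a label whose probability in that block exceeds $p_c$. A component is *small* if its diameter is at most $\lambda^3$, and *large* otherwise. Let $b_v$ be the size of the component of $v$ if it is small, and 0 otherwise.

**Lemma A.2** (Geometry of the labels). *Fix finitely many block positions $z$. Whp there are integers $2\le\rho_v\le\lambda$ such that the following hold in these blocks, with $C=C(d,a_0,a_1)$.*

1. *If $U$ is a block or a face of a block, then $\sum_{v\in U}\rho_v^{10d^2}\le C|U|$.*
2. *Each sheet $P=(Q,c)$ has a crossing piece $\mathcal C_P\subseteq Q$ of label $c$. Each $v\in Q$ is at distance less than $\rho_v$ from a node $\pi_Pv\in\mathcal C_P$. For $\rho_v\le r\le\ell/5$, any two nodes of $\mathcal C_P\cap B(v,r)$ are joined by a $c$-path in $Q\cap B(v,4r)$.*
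3. *If a $c$-path inside a block $Q$ joins $v$ to distance $\rho_v$, then $(Q,c)$ is a sheet and $v\in\mathcal C_{(Q,c)}$.*
4. *If $P=(Q,c)$ and $P'=(Q',c)$ are distinct sheets and $u\in Q$, $u'\in Q'$ are adjacent, then a $c$-path in $B(u,13\lambda)$ joins $\pi_Pu$ to $\pi_{P'}u'$.*
5. *Let $\mathcal N_P$ be the set of nodes $v$ joined to $\mathcal C_P$ by a path of equal labels inside $B(v,\lambda^3)$. Every node of a large component lies in some $\mathcal N_P$.*
6. *We have $|\mathcal C_P|\ge\ell^d/C$ for every sheet, and $\sum_{v\in Q}b_v^{10d}\le C\ell^d$ for every block.*

For a sheet $P=(Q,c)$, let $\langle g\rangle_P$ be the mean of $g\circ\pi_P$ over $Q$. Let $\mathcal E_Q$ be the energy in the union of the $3^d$ blocks centered on $Q$.

**Lemma A.3** (Sobolev inequalities). *On the event of Lemma A.2, the following hold for all $g$, all $\epsilon\in(0,1]$ and all sheets $P=(Q,c)$, with $C=C(d,a_0,a_1)$:*
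$$\|g-\langle g\rangle_P\|^2_{\alpha,\mathcal N_P}\le C\ell^{7/4}\,\mathcal E_Q(g),\tag{5}$$
$$\|g-\langle g\rangle_P\|^2_{\alpha,Q}\le C(\ell^{7/4}+\ell^{1/4}/\epsilon)\,\mathcal E_Q(g).\tag{6}$$
*For a second sheet $P'=(Q',c')$,*
$$(\langle g\rangle_P-\langle g\rangle_{P'})^2\le C\ell^{2-d}\mathcal E_Q(g)\cdot\begin{cases}1&\text{if }Q,Q'\text{ share a face and }c=c',\\ 1+1/(\epsilon\ell)&\text{if }Q,Q'\text{ share a face and }c\ne c',\\ 1/(\epsilon\ell^2)&\text{if }Q=Q'.\end{cases}\tag{7}$$

### A.1 Recovery

The next result holds on any connected, locally finite weighted graph. For a finite proper subset $D$ of the nodes, let $\mathsf G$ be the inverse of the principal submatrix $L_D$. It is symmetric and has nonnegative entries.

**Proposition A.4.** *Let $\emptyset\ne W\subseteq D$, and put $\bar\tau=\mathbf 1_W^T\mathsf G\mathbf 1_W/|W|$ and $\zeta=|D\setminus W|/|W|$. Suppose that for each $v\in D$ there is $\mu_v\ge0$ with*
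$$\sum_{u\in W}|\mathsf G(v,u)-\mu_v|\le H.\tag{8}$$
*Let $\theta=(1+\eta)|W|$ with $0<\eta\le1$. For a uniformly random seed in $W$,*
$$\frac{\mathbb E|W\setminus S|}{|W|}\le\frac{13H/\bar\tau+\zeta}{\eta}.$$

*Proof.* We may assume $\zeta\le1$. Let $\tau=\mathsf G\mathbf 1_W$ and $\tau'=\mathsf G\mathbf 1_{D\setminus W}$. Completing the square gives, for every $\psi$ supported in $D$,
$$|W|\bar\tau\ge2\sum_W\psi-\mathcal E(\psi).\tag{9}$$
Take $\psi=|W|\min(\mathsf G(v,\cdot),\mu_v)$. By (4), its energy is at most $|W|^2\mu_v$. By (8), its sum over $W$ is at least $|W|(|W|\mu_v-H)$. Hence
$$\bar\tau\ge|W|\mu_v-2H\ge\tau(v)-3H\qquad\text{for all }v\in D.$$
Since $\bar\tau$ is the mean of $\tau$ over $W$, the mean of $|\tau-\bar\tau|$ over $W$ is at most $6H$. By symmetry of $\mathsf G$, the mean of $\tau'$ over $W$ is at most $\zeta(\bar\tau+3H)$. By (8), the quantity $\Delta(v,s)=\big||W|\mathsf G(v,s)-\tau(v)\big|$ has mean at most $2H$ over $s\in W$.

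From (2) and $x\ge0$ we get $L_Dx_D\ge\theta\mathbf 1_s-\mathbf 1_D$. Therefore $x_v\ge\theta\mathsf G(v,s)-\tau(v)-\tau'(v)$. If $x_v=0$, it follows that
$$\eta\bar\tau\le2\Delta(v,s)+\tau'(v)+|\tau(v)-\bar\tau|.$$
The right side has mean at most $13H+\zeta\bar\tau$ over $(v,s)\in W^2$. Markov's inequality completes the proof. ∎

In the rest of this subsection (3) holds, and constants may depend on the shape.

*Verification of (8).* By Lemma A.2(4), all the sets $\mathcal C_{(Q,1)}$ with $Q\subseteq K$ lie in one component $\mathcal C$. There are no other label-1 sheets. By Lemma A.2(5) and connectedness, $\mathcal C$ stays within distance $\lambda^3$ of $K$ and is covered by the sets $\mathcal N_{(Q,1)}$. We consider two choices:
$$W=K,\quad H_0=\ell^2+\ell^{1/2}/\epsilon;\qquad\text{or}\qquad W=\mathcal C,\quad H_0=\ell^2.$$
Apply (6) or (5) in each block, and compare the means using the first case of (7). This shows that every $g$ satisfies
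$$\|g-\mu\|_{\alpha,W}^2\le C\ell^{-1/4}H_0\,\mathcal E(g)$$
for some constant $\mu$. Replacing $\mu$ by a median of $g$ on $W$ multiplies the norm by at most 3.

Now let $D\supseteq W$, let $y=\mathsf G(v,\cdot)$, and let $\mu$ be a median of $y$ on $W$. Apply the last inequality to $y_{[\mu-t,\mu+t]}$, which has median $\mu$ and energy at most $2t$ by (4). We obtain
$$|\{u\in W:|y_u-\mu|\ge t\}|\le C\ell^d\,(H_0\ell^{-d}/t)^{\alpha/2}.$$
The left side is also at most $C\ell^d$. Since $\alpha>2$, integrating over $t$ gives (8) with $H=CH_0$.

**Proof of Theorem A.1(a).** Fix $\delta\in(0,1)$. Let $W=K$, and let $D$ consist of the nodes within distance $\delta\ell$ of $K$. Then $\zeta\le C\delta$. We construct a function $\psi$, constant on components and whp supported in $D$, such that
$$\sum_K\psi\ge k/2\ \text{ whp},\qquad\mathcal E(\psi)=O_{\mathbb P}(\epsilon\ell^{d-2+m}).\tag{10}$$
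Only edges of weight $\epsilon$ contribute to the energy of such a function.

If $m=1$, let $\psi$ be the indicator of the union of the label-1 components that meet $K$ and the label-0 components contained in $K$. We can have $\psi(v)\ne\mathbf 1_K(v)$ only if a path of mislabeled nodes, on one side of the boundary, joins $v$ to the boundary. Both kinds of error are subcritical. By (P1), $\mathbb E\|\psi-\mathbf 1_K\|_1\le C\ell^{d-1}$, and whp $\psi$ vanishes outside $D$. Thus $\psi$ changes across $O_{\mathbb P}(\ell^{d-1})$ edges, which gives (10).

If $m=0$, choose a $3/(\delta\ell)$-Lipschitz function $\varphi$ with values in $[0,1]$, equal to 1 within distance $\delta\ell/3$ of $K$ and to 0 beyond distance $2\delta\ell/3$. Let $\psi(v)$ be the maximum of $\varphi$ over the component of $v$. For $v\notin K$, let $r_v$ be the diameter of its component computed within $K^{\mathsf c}$, and put $r_v=0$ on $K$. Then
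$$0\le\psi(v)-\varphi(v)\le3r_v/(\delta\ell).$$
Both labels are subcritical outside $K$. By (P1), $\mathbb Er_v^2\le C$, and whp $\psi$ vanishes outside $D$. Summing $\epsilon(\nabla_e\psi)^2$ over the $O(\ell^d)$ edges that meet $D$ gives (10).

Optimizing (9) over multiples of $\psi$ gives $\bar\tau\ge(\sum_K\psi)^2/(k\,\mathcal E(\psi))$. Therefore
$$H/\bar\tau=O_{\mathbb P}(\epsilon\ell^m+\ell^{m-3/2}),$$
which tends to 0 in probability. Proposition A.4 gives $\limsup\mathbb E|K\setminus S|/k\le C\delta/\eta$. Now let $\delta\to0$. ∎

**Proof of the lower bound in Theorem A.1(b).** Take $W=D=\mathcal C$ and $\eta=1$. All edges leaving $\mathcal C$ have weight $\epsilon$, so (9) with a multiple of $\mathbf 1_{\mathcal C}$ gives $\bar\tau\ge1/(2d\epsilon)$. Hence $H/\bar\tau\le C\epsilon\ell^2\to0$. For all but $o(k)$ seeds in $\mathcal C$, the output contains all but $o(k)$ nodes of $\mathcal C$ and has at most $2|\mathcal C|$ nodes. Finally, $|\mathcal C\setminus K|=o(k)$, and Lemma A.2(6) bounds $|\mathcal C\cap K|/k$ below by a positive constant independent of the shape. ∎

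### A.2 Failure

Here $K$ has shape $\Lambda_N$, so $k=N\ell^d$. Constants in this subsection do not depend on $N$.

**Proposition A.5.** *Fix $C_1,\kappa>0$. There is $C$ such that, with $t_0=CN^{3/2}\ell^2$, the following holds whp for all $s\in K$, $\epsilon\in(0,1]$, $\theta\le C_1k$ and $t\ge t_0$. Each of these sets has at most $Ck(t_0/t)^{\alpha/2}$ nodes:*

1. *the nodes with $\epsilon x_v\ge t$;*
2. *the nodes within distance $N\ell$ of $K$ that have $x_v\ge t$ and lie in a large component of label $c$, provided that $c$ percolates outside $K$ or $\epsilon\ge\kappa\ell^{-m}$.*

*Proof.* Let $g=\min(\epsilon x,t)$. All weights are at least $\epsilon$, so (4) gives
$$\|\nabla g\|_2^2\le\epsilon\,\mathcal E(\min(x,t/\epsilon))\le t\theta.\tag{11}$$
At most $2d\theta$ edges have $\nabla_eg\ne0$. The inequalities of Sobolev and Hölder give $\|g\|_\alpha^2\le C\theta^{2/\beta}t$. Hence at most $C\theta(\theta^{2/d}/t)^{\alpha/2}$ nodes have $\epsilon x_v\ge t$. This proves part 1 for every $t>0$. It also proves part 2 when $m=0$ and $\epsilon\ge\kappa$.

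In the remaining cases, let $g=\min(x,t)$. Let $P$ be a label-$c$ sheet within distance $2N\ell$ of $K$. We build a chain of distinct sheets starting at $P$, along which the last factor in (7) is bounded.

If $P$ lies inside $K$, we first reach a sheet outside $K$. Every block of the rod shares a face with an outside block. If $c$ percolates outside, use the first case of (7). Otherwise $c=1$ and $\epsilon\ell^m\ge\kappa$. For $m=1$ use the second case. For $m=2$ use the third case and then the first.

An outside block is the corner of an orthant of outside blocks, because $K$ is a box. Within $J$ steps in this orthant we reach at least $(J/d)^d$ sheets of the same label. Their crossing pieces are disjoint and have size at least $\ell^d/C$, while $|S|\le C_1N\ell^d$. So within $CN^{1/d}$ steps we reach a sheet $P'$ such that $g$ vanishes on at least half of $\mathcal C_{P'}$. By (5), $\langle g\rangle_{P'}^2\le C\ell^{2-d}\mathcal E(g)$.

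The local energies along the chain have bounded overlap. By (7), Cauchy–Schwarz and (4),
$$\langle g\rangle_P^2\le CN^{1/d}\ell^{2-d}\,t\theta\le t_0t/4,$$
provided the constant in $t_0$ is large enough. Thus $\langle g\rangle_P\le t/2$, and (5) gives
$$(t/2)^\alpha\,|\{v\in\mathcal N_P:x_v\ge t\}|\le(C\ell^{7/4}\mathcal E_Q(g))^{\alpha/2}.$$
Sum over $P$, using $\alpha>2$ and $\sum_Q\mathcal E_Q(g)\le Ct\theta$. The total number of nodes is at most $C\ell^d(N\ell^2/t)^{\alpha/2}$. Lemma A.2(5) completes the proof. ∎

**Proof of Theorem A.1(c).** Suppose that $\mathrm{F1}(S)\ge\eta$. Then $|S\cap K|\ge\eta k/2$ and $|S|\le2k/\eta$, so $\theta\le C_1k$ with $C_1=C_1(d,\eta)$. Under the hypotheses of (c), each label either has no sheets or satisfies the proviso of Proposition A.5(2). That bound therefore applies to all large components near $K$.

Let $f_e=w_e|\nabla_ex|$, directed from larger to smaller values of $x$. This flow is acyclic. It decomposes into weighted simple paths from $s$, and the paths ending at $v\ne s$ have total weight $\nu_v$.

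Put $R=\lfloor\eta N\ell/10\rfloor$ and $U=B(s,R)$. Since $|K\cap U|\le\eta k/4$, at least $\eta k/4$ units of mass settle outside $U$. Each path that carries this mass uses at least $R$ edges in $U$. Hence
$$\sum_{e\subseteq U}f_e\ge kN\ell/C.\tag{12}$$

We now bound this sum from above. Let $F$ consist of the edges in $B(s,2R)$ that join different labels or lie in a large component. For $t\ge t_0$, discard the edges of the first kind with an endpoint where $\epsilon x\ge t$, and those of the second kind with an endpoint where $x\ge t$. Proposition A.5 bounds the number discarded by $Ck(t_0/t)^{\alpha/2}$. By (4) and (11), the sum of $f_e^2$ over the remaining edges of $F$ is at most $2t\theta$. For $z\ge1$, the choice $t=t_0z^{4/(\alpha+2)}$ gives
$$|\{e\in F:f_e>z\sqrt{t_0}\}|\le Ck\,z^{-2\alpha/(\alpha+2)}.$$
The exponent $2\alpha/(\alpha+2)$ equals $8d/(8d-1)$, and at most $2d\theta$ edges carry flow. For the smaller exponent $r=10d/(10d-1)$, integration yields
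$$\|f\|_{r,F}\le Ck^{1/r}\sqrt{t_0}.$$

It remains to count flow inside small components. A path that visits such a component either starts there or enters through an edge between different labels. It uses fewer edges in the component than the component has nodes. Therefore
$$\sum_{e\subseteq U}f_e\le\theta b_s+\sum_{uv\in F}f_{uv}(1+b_u+b_v).$$
The ball $B(s,2R)$ meets at most $CN^d$ blocks. By Hölder's inequality and Lemma A.2(6), the right side is at most
$$Ck\lambda^{3d}+Ck^{1/r}\sqrt{t_0}\,(N^d\ell^d)^{1/(10d)}\le Ck\,N^{3/4+1/10}\,\ell.$$
This contradicts (12) when $N$ is large enough. ∎

**Proof of the upper bound in Theorem A.1(b).** Let $N=1$. Call $v\in K$ an *island* if it has label 1 and all its neighbors lie in a large label-0 component.

Suppose that $v$ is at distance more than $2\lambda^3$ from $K^{\mathsf c}$. It is an island if it has label 1, the connected set $B(v,1)\setminus\{v\}$ has label 0, and a 0-path avoiding $v$ joins this set to distance $2\lambda^3$ from $v$. Since $1-a_1>p_c$, Harris' inequality bounds the probability of this event below by a positive constant. So the fraction $\iota$ of islands in $K$ satisfies $\mathbb E\iota\ge1/C$.

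If $|S|>3k$, then $\mathrm{F1}(S)<1/2$. Otherwise $\theta\le Ck$. By (2), an island $v\ne s$ in $S$ has a neighbor $u$ with $x_u\ge1/(2d\epsilon)$. Since $\epsilon\ell^2\to0$, Proposition A.5(2) with $c=0$ shows that there are $o(k)$ such neighbors. Thus whp $\mathrm{F1}(S)\le1-\iota/2+o(1)$ for every seed and source mass. ∎

### A.3 Percolation estimates

**Proof of Lemma A.2.** We work in the given blocks and the blocks around them. Call a cube $\Gamma\subseteq Q$ of side $r$ *good* if the following holds for each label $c$. If $(Q,c)$ is a sheet, the label-$c$ nodes of $\Gamma$ satisfy the conclusion of (P2). Otherwise they form no connected piece of diameter at least $r/10$. By (P1) and (P2), a cube fails to be good with probability at most $Ce^{-r/C}$.

*Part 1.* Let $\rho_v$ be the least $r\ge2$ such that every cube of side at least $r$ with $v\in\Gamma\subseteq Q$ is good. At most $r^d$ cubes of side $r$ contain $v$, so $\mathbb P(\rho_v>r)\le Ce^{-r/C}$. Thus whp all $\rho_v\le\lambda$. On this event, $\rho_v$ is unchanged if we inspect only cubes of side at most $\lambda$. The variables modified in this way have bounded moments and are independent at distances above $2\lambda$. Chebyshev's inequality gives part 1.

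*Parts 2 and 3.* The block $Q$ is itself good, which defines $\mathcal C_P$. Take a cube in $Q$ of side at least $\rho_v$ that contains $v$, and enlarge it to $Q$ one unit at a time. By uniqueness, each crossing piece lies in the next. So the crossing piece of the original cube lies in $\mathcal C_P$, and a cube of side $\rho_v$ provides $\pi_Pv$.

For $\rho_v\le r\le\ell/5$, choose a cube $\Gamma$ of side $4r+1$ with $B(v,2r)\cap Q\subseteq\Gamma\subseteq Q$. Suppose that a $c$-path in $Q$ joins some $z\in B(v,r)$ to distance $r$ from $z$. An initial segment of this path lies in $\Gamma$ and has diameter at least $r$. Since $\Gamma$ is good, $(Q,c)$ is a sheet and $z$ lies in the crossing piece of $\Gamma$. This applies to every $z\in\mathcal C_P\cap B(v,r)$, which gives part 2. Taking $z=v$ and $r=\rho_v$ gives part 3.

*Part 4.* By (P2) and monotonicity, whp every cube of side $2\lambda+2$ in $Q\cup Q'$ is crossed in each direction by a $c$-path. Choose such a cube that contains $u,u'$ and has half of its layers in each block. Take a path crossing it from the $Q$ side to the $Q'$ side. By part 3, its ends lie in $\mathcal C_P$ and $\mathcal C_{P'}$. Part 2 with $r=3\lambda$ joins them to $\pi_Pu$ and $\pi_{P'}u'$.

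*Part 5.* Fix $v$ and $c$, and let $Y$ be the union of the blocks in which $c$ percolates. By (P1) and monotonicity, whp all $c$-paths outside $Y$, in the blocks under consideration, have diameter less than $\lambda$.

Consider the radii $j=4\lambda,8\lambda,\dots,8\lambda^2$. Discard $j$ if, for some coordinate $i$, one of the intervals $v_i\pm[j,j+3\lambda]$ crosses a block boundary. At most $2d$ radii are discarded, so at least $\lambda$ remain.

For each remaining $j$ in turn, reveal the labels in $B(v,j)\cup Y^{\mathsf c}$. Look for a node $z\in Y\setminus B(v,j)$ adjacent to the end of a revealed $c$-path that starts at $v$ and stays in $B(v,j+\lambda)$. If $v$ lies in a large label-$c$ component, such a node exists. Indeed, follow a long $c$-path from $v$ until its first visit to $Y\setminus B(v,j)$. Its earlier excursions from $B(v,j)$ lie outside $Y$ and so have diameter less than $\lambda$.

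By the choice of $j$, the node $z$ is a corner of a cube $\Gamma$ of side $\lambda+1$ that lies in the block of $z$ and in $B(v,j+3\lambda)\setminus B(v,j)$. No label in $\Gamma$ has been revealed, and all of them are revealed by the next radius. Call the trial a success if a $c$-path in $\Gamma$ joins $z$ to distance $\lambda$.

Each trial has conditional success probability at least $1/C$. To see this, take a large constant $r_0$. With probability at least $1/2$, all subcubes of $\Gamma$ with corner $z$ and side at least $r_0$ are good. Their nested crossing pieces then join the smallest of them to a far face. By Harris' inequality, with probability at least $\frac12p_c^{r_0^d}$ such a connection exists and the smallest subcube has label $c$ throughout.

So the probability that $\lambda$ trials take place and all fail is at most $(1-1/C)^\lambda=\ell^{-\omega(1)}$. After a success, part 3 places $z$ in some $\mathcal C_P$, and hence $v\in\mathcal N_P$. A union bound over $v$ and $c$ gives part 5.

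*Part 6.* By part 1, at least half of the nodes of $Q$ have $\rho_v\le C$. They lie within distance $C$ of $\mathcal C_P$, which gives the first bound. If $v$ is at distance more than $\lambda$ from the other blocks and its component is small, part 3 confines that component to $B(v,\rho_v)$. The other $O(\lambda\ell^{d-1})$ nodes of $Q$ have $b_v\le C\lambda^{3d}$. Part 1 now gives the second bound. ∎

**Proof of Lemma A.3.** Suppose that, for each $v$ in a set $U$, the number $h(v)$ is the difference of $g$ between the ends of a simple path in $B(v,r_v)$, where $r_v\ge1$. Suppose also that these paths use only edges counted in $\mathcal E_Q$, of weight at least $\omega$. Each path has at most $Cr_v^d$ edges, and $\sum_v(1+|v|)^{-d-1}<\infty$. Cauchy–Schwarz therefore gives
$$\sum_{v\in U}r_v^{-2d-1}h(v)^2\le C\,\mathcal E_Q(g)/\omega.\tag{13}$$
If in addition $\sum_Ur_v^{10d^2}\le C|U|$, then Hölder's inequality gives
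$$\|h\|_{\gamma,U}\le C|U|^{1/\gamma-1/2}\,(\mathcal E_Q(g)/\omega)^{1/2}\qquad\text{for }\gamma\in\{1,\beta\}.\tag{14}$$

Let $\tilde g=g\circ\pi_P$. For adjacent $u,v\in Q$, Lemma A.2(2) joins $\pi_Pu$ to $\pi_Pv$ by a $c$-path in $B(v,4\max(\rho_u,\rho_v))$. Applying (14) with $\omega=1$ in each coordinate direction gives
$$\|\nabla\tilde g\|_1\le C\ell^{d/2}\mathcal E_Q(g)^{1/2},\qquad\|\nabla\tilde g\|_\beta\le C\ell^{7/8}\mathcal E_Q(g)^{1/2}.$$
By the Sobolev inequality on $Q$,
$$\|\tilde g-\langle g\rangle_P\|^2_{\alpha,Q}\le C\ell^{7/4}\mathcal E_Q(g).\tag{15}$$

Joining each $v$ to $\pi_Pv$ by a shortest lattice path, (13) gives $\|g-\tilde g\|_{2,Q}^2\le C\lambda^{2d+1}\mathcal E_Q(g)/\epsilon$. The $\alpha$-norm is at most the 2-norm, so (6) follows.

For (5), map each $v\in\mathcal N_P$ to a node $v^*\in Q$ by reflecting it in the faces of $Q$ where necessary. This map is at most $3^d$-to-one and moves nodes by at most $2\lambda^3$. By the definition of $\mathcal N_P$ and Lemma A.2(2), a $c$-path in $B(v,C\lambda^3)$ joins $v$ to $\pi_Pv^*$. By (13),
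$$\sum_{v\in\mathcal N_P}(g(v)-\tilde g(v^*))^2\le C\lambda^{6d+3}\mathcal E_Q(g).$$
Together with (15), this proves (5).

For (7), first let $Q$ and $Q'$ share a face. Summing along lines shows that the means of $\tilde g$ over $Q$ and over a face of $Q$ differ by at most
$$\ell^{1-d}\|\nabla\tilde g\|_1\le C\ell^{1-d/2}\mathcal E_Q(g)^{1/2}.$$
The same holds in $Q'$. It remains to bound the mean of $g(\pi_Pu)-g(\pi_{P'}u')$ over the $\ell^{d-1}$ edges $uu'$ between the blocks. If $c=c'$, Lemma A.2(4) and (13) bound its square by $C\ell^{1-d}\lambda^{2d+1}\mathcal E_Q(g)$. If $c\ne c'$, shortest lattice paths and (14) with $\omega=\epsilon$ bound its square by $C\ell^{1-d}\mathcal E_Q(g)/\epsilon$. These are the first two cases.

If $Q=Q'$, apply (14) on $Q$ to $g\circ\pi_P-g\circ\pi_{P'}$ with $\omega=\epsilon$. The square of its mean is at most $C\ell^{-d}\mathcal E_Q(g)/\epsilon$, which is the third case. ∎

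## B Proofs for Section 4

**Proof of Proposition 4.1.** Let $L^0$ be the unweighted Laplacian and $\mathsf g$ its fundamental solution, so that $L^0\mathsf g=\mathbf 1_0$. Up to an additive constant, $\mathsf g(v)$ equals the Euclidean fundamental solution plus $O(|v|^{-d})$ [22]. Let $D$ be the set of nodes in the ball of the statement, and put
$$y(v)=\theta\,\mathsf g(v-s)+\frac{\|v-s\|_2^2}{2d}-b.$$
Choose the constant $b$ so that the maximum of $y$ over the outer neighbors of $D$ is 0. Then $L^0y=\theta\mathbf 1_s-\mathbf 1$.

The rescaled function $\ell^{-2}y(s+\ell z)$ converges, locally uniformly in $z\ne0$, to a radial function. The limit decreases strictly up to the boundary of the ball of volume $\theta_0$ and vanishes there, so it is positive inside that ball. Also, $|\nabla_ey|\le C\ell$ on the $O(\ell^{d-1})$ edges that leave $K$.

Let $h=\max(y-x,0)$ on $D$ and $h=0$ elsewhere. By (2), $Lx\ge L^0y$. The two Laplacians differ only on the edges leaving $K$, so
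$$\mathcal E(h)\le h^TL(y-x)\le h^T(L-L^0)y\le C\ell^{(d+1)/2}(\mathcal E(h)/\epsilon)^{1/2}.$$
Thus $\mathcal E(h)\le C\ell^{d+1}/\epsilon$.

An axis-parallel segment across $D$ contains $O(1)$ edges of weight $\epsilon$, so its total resistance is $O(\ell)$. Cauchy–Schwarz along these segments gives $\|h\|_2^2\le C\ell^2\mathcal E(h)=o(\ell^{d+4})$. Since $h\ge y$ on $D\setminus S$, we get $|D\setminus S|=o(\ell^d)$. Finally, $|S|\le\theta=|D|+o(\ell^d)$, which proves the claim. ∎

**Proof of Corollary 4.2.** Take $q$ close to 1, and choose $q'\in(0,1)$ so that $(1-q)(a_1+1-a_0)/2+qq'=p_c$. The new probability of label 1 is $p_c+\xi$ inside $K$ and $p_c-\xi$ outside, where $\xi=(1-q)(a_0+a_1-1)/2>0$. For small $\xi$, Assumption 3.2 holds.

If $d=2$, then $p_c>1/2$, so label 0 is subcritical on both sides for small $\xi$. Hence $m=0$, and Theorem A.1(a) applies to the weights (1).

For the one-sided weights, repeat the case $m=0$ of the proof of Theorem A.1(a), treating each label-0 node as a component of its own when defining $\psi$. That proof uses Lemma A.3 only for label-1 sheets. There it requires only that edges between label-1 nodes have weight 1 and that all weights are at least $\epsilon$. The bound on $r_v$ requires only that label 1 is subcritical outside $K$. ∎
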